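# Optimal Learning for Divergence Bandits with Heavy Tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a divergence bandit, nearby arms have nearby reward distributions. In a Lipschitz bandit, only their means are close. We ask whether the additional information can lower the order of the regret. It can, when rewards are heavy-tailed and the divergence is a Wasserstein distance of order $p>1$. We determine the minimax regret, up to logarithmic factors, for every compact metric space of arms and every bound on the tails. On $[0,1]^D$, with moments of order $\alpha\le p$, it is $T^{1-1/\kappa}$, where $\kappa=2+\max\{D,\,q(2/\alpha-1)\}$ and $1/p+1/q=1$. The costs of dimension and of heavy tails add up in Lipschitz bandits, but here only the larger one is paid. Regret is sublinear even when rewards have no mean. Our policy cuts each distribution into quantile layers, learns each layer at its own spatial resolution, and needs no knowledge of the tails to attain this rate. A single policy can be rate-optimal for all $\alpha$ if and only if $p\ge (D+2)/(D+1)$. By contrast, closeness in total variation, Hellinger, Kullback–Leibler, $\chi^2$ or $W_1$ does not improve on the Lipschitz rate.

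## 1. Introduction

Van Parys and Golrezaei (2020) study bandits whose reward distributions lie in a known convex set. One of their new examples is the *divergence bandit*, in which a metric on the arms bounds a divergence between their reward distributions. They point out that this differs from a Lipschitz condition on the means.

The stronger assumption is often the natural one. A small change to a product may alter each customer's spending only a little, although spending varies enormously between customers. This says more than that average spending changes little. *Our question is whether closeness of distributions can be worth more than a constant factor in regret, compared with closeness of means.*

For bounded rewards, the minimax rates turn out to agree. The picture changes once we leave the finite reward sets of the original model and allow heavy tails.

**A formula for the minimax regret.** For Wasserstein distances $W_p$ with $p>1$, we give an explicit function of the packing numbers of the arms and the tails of the rewards. It equals the minimax regret up to logarithmic factors (Theorems 1 and 2). No regularity of the packing numbers or of the tails is required.

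**Dimension and tails do not compound.** Let the arms be $[0,1]^D$ with $D\geq1$, let rewards have a bounded moment of order $\alpha$, and put $\alpha'=\alpha/(\alpha-1)$. The minimax regret is $\tilde\Theta(T^{1-1/\kappa})$ with the following values of $\kappa$.

| What is Lipschitz | $\alpha\ge2$ | $1<\alpha<2$ | $\alpha\le1$ |
|---|---|---|---|
| The mean (Lu et al. 2019, for $\alpha>1$) | $D+2$ | $D+\alpha'$ | $\infty$ |
| The distribution, in $W_\alpha$ | $D+2$ | $\max\{D+2,\ \alpha'\}$ | – |
| The distribution, in $W_2$ | $D+2$ | $\max\{D+2,\ 4/\alpha\}$ | $\max\{D+2,\ 4/\alpha\}$ |
| The distribution, in $W_\infty$ | $D+2$ | $D+2$ | $\max\{D+2,\ 1+2/\alpha\}$ |

In the second row, the regret is the larger of the light-tailed Lipschitz rate and the heavy-tailed rate for two arms. In the last row, tails as heavy as Cauchy's cost nothing in the exponent.

**Unknown tails.** In unstructured bandits, the optimal heavy-tailed rates cannot be attained without knowing the tails (Genalti et al. 2024). Wasserstein structure removes this obstacle exactly when $p\ge(D+2)/(D+1)$ (Theorem 3). The same policy adapts optimally to the sharpness of the maximum (Theorem 4).

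**The choice of divergence matters.** The other common divergences leave the first row of the table unchanged, even when imposed together (Proposition 2).

## 2. Related Work

Lipschitz bandits with light tails have regret of order $T^{(D+1)/(D+2)}$, with improvements when the near-optimal set is small (Kleinberg 2004, Bubeck et al. 2011, Kleinberg et al. 2019). Magureanu et al. (2014) and Potfer and Perchet (2026) give instance-dependent results. Heavy-tailed bandits with unrelated arms are treated by Bubeck et al. (2013) and Agrawal et al. (2021).

The closest work is that of Lu et al. (2019). They assume Lipschitz means and a known moment bound of order $\alpha\in(1,2]$, and obtain the optimal exponent $\kappa=D+\alpha'$, with $D$ replaced more generally by the zooming dimension. To our knowledge, this is the best previous guarantee for our model on a continuum of arms. We go beyond it in three ways. First, our exponent is strictly smaller for every $p>1$, $D\ge1$ and $\alpha\in(1,2)$. Second, we cover $\alpha\le1$. Third, over the range stated above, our policy is told nothing about the tails.

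The limits of adaptation to unknown ranges and moments are studied by Ashutosh et al. (2021), Hadiji and Stoltz (2023) and Genalti et al. (2024). See also Genalti and Metelli (2026) and Do and Nguyen (2026). The negative half of Theorem 3 uses the hidden-mass argument familiar from this literature.

Other assumptions are known to tame heavy tails. Zhong et al. (2021) use symmetric noise. Athey et al. (2023) estimate treatment effects from quantiles under a parametric model for the effect. Kornilov et al. (2023) use Lipschitz sample paths in convex optimization, with two evaluations of each path. We assume neither symmetry nor a parametric effect, and we observe one reward per round. A maximum of a dimension term and a tail term also appears in least squares regression with errors independent of the design (Han and Wellner 2019).

Our policy borrows phased elimination (Auer and Ortner 2010), quantile trimming (Lugosi and Mendelson 2021), and confidence bounds derived from bands around a distribution function (Anderson 1969). Spending different budgets on the terms of a decomposition is the principle of multilevel Monte Carlo (Heinrich 2001, Giles 2008). The new ingredient is to decompose by quantile level and give each level its own spatial resolution. Our lower bound uses the standard construction that hides a bump among disjoint balls.

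## 3. Divergence Bandit Problems

**Setup.** The arms form a compact metric space $(X,d)$ of diameter one. Pulling $x$ yields an independent real reward $R(x)$ with law $P(x)$ and quantile function
$$G_x(v)=\inf\{r:\Pr(R(x)\le r)\ge v\}.$$
Fix $p\in[1,\infty]$ and let $1/p+1/q=1$. On the real line, $W_p(P(x),P(y))=\|G_x-G_y\|_{L^p(0,1)}$. The learner knows that $P$ belongs to
$$\mathcal P_p=\{P:\ W_p(P(x),P(y))\le d(x,y)\ \text{ for all }x,y\in X\}.$$

**Regret.** Fix an arm $x_0$ and put $\mu(x)=\int_0^1(G_x-G_{x_0})\,dv$. This function is well defined and 1-Lipschitz even when rewards have no mean. When means exist, it differs from the mean by a constant. Define
$$\Delta(x)=\max_y\mu(y)-\mu(x)\in[0,1],\qquad \mathrm{Reg}_\pi(T,P)=\mathbb E\sum_{t=1}^T\Delta(x_t).$$
Policies may be randomized and may depend on $T$.

**Tails.** A *tail profile* is a nonincreasing function $\sigma:(0,1]\to(0,\infty)$. We consider the convex class
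$$\mathcal P_{p,\sigma}=\{P\in\mathcal P_p:\ \Pr(|R(x)|>\sigma(u))\le u\ \text{ for all }x\in X,\ u\in(0,1]\}.$$
Every instance in this class satisfies
$$|G_x(v)|\le\sigma(u)\qquad\text{whenever }u<v\le1-u.\tag{1}$$
By Markov's inequality, the moment bound $\mathbb E|R(x)|^\alpha\le1$ implies the profile $\sigma_\alpha(u)=u^{-1/\alpha}$.

**Packing numbers.** A set is *$w$-separated* if its distinct points are at distance at least $w$. Let $N(w,A)$ be the largest size of a $w$-separated subset of $A$, and write $N(w)=N(w,X)$. Note that $N(w)\ge2$ for $w\le1$. The cube $[0,1]^D$ always carries the maximum norm.

### 3.1. Examples

Suppose $R(x)=f(x,\xi)$, where each pull draws a fresh $\xi$, and $f(\cdot,\xi)$ is $M(\xi)$-Lipschitz with $\|M\|_p\le1$. Then $P\in\mathcal P_p$, since the quantile coupling minimizes the $L^p$ distance.

1. *Bounded individual effects.* If each customer's response is 1-Lipschitz in the arm, then $p=\infty$, however dispersed the customers are.
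2. *Location and scale.* Let $R(x)=m(x)+s(x)\xi$, where $m$ and $s$ are $\frac12$-Lipschitz and $\|\xi\|_\alpha\le1$ for some $\alpha>1$. Then we may take $p=\alpha$.

In neither example do the medians of the arms have to be ordered like their means.

## 4. Regret Lower Bound

The minimax regret is governed by
$$\Phi(T)=\sup_{w,u\in(0,1]}\ \min\Big\{\,T\,w\,u^{1/q},\ \ T\,u\,\sigma(u),\ \ \sigma(u)\sqrt{u\,N(w)\,T}\,\Big\}.\tag{2}$$
To read this formula, imagine improving the arms in one of $N(w)$ balls by altering an event of probability $u$. The Wasserstein constraint limits the gain in mean to about $wu^{1/q}$. The tail profile limits it to about $u\sigma(u)$. The last term is the cost of finding the best of $N(w)$ arms with variance $u\sigma(u)^2$.

**Theorem 1 (Regret Lower Bound).** *For every $p\in[1,\infty]$, tail profile $\sigma$, horizon $T$ and policy $\pi$,*
$$\sup_{P\in\mathcal P_{p,\sigma}}\mathrm{Reg}_\pi(T,P)\ \ge\ \Phi(T)/60 .$$
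*For $\sigma=\sigma_\alpha$, the bound holds already on the subclass with $\mathbb E|R(x)|^\alpha\le1$ for all $x$.*

For power tails, define
$$\kappa=\begin{cases}2+\max\{D,\ q(2/\alpha-1)\}&\text{if }\alpha\le p,\\[2pt] \max\{D+2,\ \alpha'+D(1-\alpha'/q)\}&\text{if }\alpha>p.\end{cases}\tag{3}$$

**Proposition 1 (Power Tails).** *Let $\sigma=\sigma_\alpha$. If $X=[0,1]^D$, then*
$$T^{1-1/\kappa}\le\Phi(T)\le2\,T^{1-1/\kappa}.$$
*If $X$ is finite, all distances equal one and $T\ge|X|$, then $\Phi(T)=T(|X|/T)^{1/\kappa}$, with $D=0$ in (3).*

At $p=1$, formula (3) gives the exponent of Lipschitz bandits. The hard instances for $p=1$ also satisfy many other divergence constraints.

**Proposition 2 (Divergences That Do Not Help).** *Let $X=[0,1]^D$ and $\alpha\in(0,2]$. Consider the instances that satisfy, for all $x,y$,*
$$\mathbb E|R(x)|^\alpha\le1,\qquad W_1(P(x),P(y))\le d(x,y),\qquad \chi^2(P(x)\|P(y))\le d(x,y)^2 .$$
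*On this class, every policy has worst-case regret at least $T^{1-1/(D+\alpha')}/60$ if $\alpha>1$, and at least $T/60$ if $\alpha\le1$.*

The $\chi^2$ condition bounds the Kullback–Leibler divergence by $d^2$. It also bounds the Hellinger, total variation and Kolmogorov–Smirnov distances by $d$. The results of this section are proved in Appendices A and B.

## 5. High-Level Ideas of Our Policy

For $k\ge1$, define the $k$th *layer* and its contribution to the reward by
$$U_k=\{v\in(0,1):\ 2^{-k-1}<\min(v,1-v)\le2^{-k}\},\qquad \mu_k(x)=\int_{U_k}G_x(v)\,dv .$$
The layers partition $(0,1)$, and $U_k$ has length $2^{-k}$. Each $\mu_k(x)$ is finite.

**Lemma 1 (Deep Layers Vary Slowly).** *For $P\in\mathcal P_p$, arms $x,y$ and integers $k,K\ge1$,*
$$|\mu_k(x)-\mu_k(y)|\le2^{-k/q}d(x,y),\qquad \Big|\mu(x)-\mu(y)-\sum_{k\le K}\big(\mu_k(x)-\mu_k(y)\big)\Big|\le2^{-K/q}.$$

*Proof.* Hölder's inequality gives $\int_U|G_x-G_y|\le|U|^{1/q}d(x,y)$. Apply it to $U_k$ and to $\bigcup_{k>K}U_k$. ∎

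The layers that are hardest to estimate are therefore those that vary least between arms. The following informal count shows the effect. Learning a layer of mass $u$ to accuracy $\delta$ at one arm takes about $u\sigma(u)^2/\delta^2$ pulls. By Lemma 1, this estimate serves every arm within distance $\delta u^{-1/q}$. On the cube with power tails, the whole layer thus costs
$$\big(\delta u^{-1/q}\big)^{-D}\,u^{1-2/\alpha}\,\delta^{-2}$$
pulls. Layers with $u<\delta^q$ are nearly the same for all arms and can be ignored.

This cost is a power of $u$, so it is largest at $u=1$ or at $u=\delta^q$. The first case involves only the dimension, and the second only the tails. This is the source of the maximum in (3).

## 6. Layered Quantile Elimination (LQE)

From now on $p>1$. Put $L=4\log(2T)$ and $J=\lceil\log_2(2T)\rceil$. The first routine estimates one layer of one arm. It decides when to stop from the observed spread of the rewards.

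> **Algorithm 1: Layer Estimate $\mathrm{LE}(z,k,\delta)$**
>
> Set $\epsilon=2^{-k-1}$ and pull $z$ repeatedly. After $n$ pulls in this call, let $\hat G_n(v)$ be the $\lceil nv\rceil$th smallest of their rewards, and put
> $$h_n=6\sqrt{\epsilon L/n},\qquad \hat s_n=\hat G_n(1-\epsilon/2)-\hat G_n(\epsilon/2).$$
> Stop as soon as $h_n\le\epsilon/4$ and $2h_n\hat s_n\le\delta$. **Return** $\int_{U_k}\hat G_n(v)\,dv$.

**Lemma 2 (Accuracy and Length of a Call).** *Let $P\in\mathcal P_{p,\sigma}$. With probability at least $1-1/(4T^2)$, a call that is cut off after at most $T$ pulls has both of the following properties.*

1. *If it returns a value, that value is within $\delta$ of $\mu_k(z)$.*
2. *It makes at most $\lceil576L\max\{1/\epsilon,\ \epsilon\,\sigma(\epsilon/8)^2/\delta^2\}\rceil$ pulls.*

The proof is in Appendix C. The policy below halts as soon as $T$ pulls have been made.

> **Algorithm 2: Layered Quantile Elimination**
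>
> **Input.** The horizon $T$, the order $p$ and, optionally, a tail profile $\sigma$. Set $A_1=X$.
>
> For $j=1,\dots,J$, with $\delta_j=2^{-j}$:
>
> - For $k=1,\dots,\lfloor qj\rfloor$, with $w_{jk}=\delta_j2^{k/q}$ and $u_k=2^{-k-4}$:
>   - **Covering.** Choose a maximal $w_{jk}$-separated set $Z_{jk}\subseteq A_j$. Assign to each $x\in A_j$ a point $z_{jk}(x)\in Z_{jk}$ within distance $w_{jk}$.
>   - **Skipping.** Set $\hat\mu_{jk}=0$ on $Z_{jk}$ if (S1) $|Z_{jk}|=1$, or if (S2) a profile was supplied and $2^{-k}\sigma(u_k)<\delta_j$.
>   - **Exploration.** Otherwise set $\hat\mu_{jk}(z)=\mathrm{LE}(z,k,\delta_j)$ for each $z\in Z_{jk}$.
> - **Elimination.** With $\hat\mu_j(x)=\sum_k\hat\mu_{jk}(z_{jk}(x))$, put
> $$A_{j+1}=\Big\{x\in A_j:\ \hat\mu_j(x)\ge\max_{A_j}\hat\mu_j-6qj\delta_j\Big\}.$$
>
> **Exploitation.** Pull any arm of $A_{J+1}$ in the remaining rounds.

Each score $\hat\mu_j$ is constant on the cells of a finite partition. With deterministic choices of nets and assignments, only finitely many active sets can occur, so the policy is measurable. When no profile is supplied, we call the policy *tail-agnostic*.

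The guarantee involves only the near-optimal arms $X_\gamma=\{x:\Delta(x)\le\gamma\}$. Let $\ell=384qJ$, and let $\Phi_P(T)$ be the right side of (2) with $N(w)$ replaced by
$$N\big(w,\,X_{\ell wu^{1/q}}\big)-1 .$$
Clearly $\Phi_P(T)\le\Phi(T)$. Our main result is the following.

**Theorem 2 (Regret Bound of LQE).** *There is a universal constant $c$ such that, for every $X$, every $p\in(1,\infty]$ and every tail profile $\sigma$, LQE run with $\sigma$ satisfies*
$$\mathrm{Reg}(T,P)\ \le\ c\,q^2\log^{7/2}(2T)\,\big(1+\Phi_P(T)\big)\qquad\text{for all }P\in\mathcal P_{p,\sigma}.$$
*Tail-agnostic LQE satisfies this bound simultaneously for all profiles with $\sigma(u)\ge u^{-1/p}$ on $(0,1]$.*

The proof is in Appendix D. Together with Theorem 1, it identifies $\Phi(T)$ as the minimax regret up to logarithmic factors, whenever $\Phi(T)\geq 1$. Since $\Phi$ is nondecreasing and $\Phi(2T)\le2\Phi(T)$, restarting at powers of two gives an anytime policy whose worst-case bound loses at most one more logarithm.

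**Remark 1 (Finitely Many Arms).** If $X$ is finite, tail-agnostic LQE has regret at most $c(P)\log(2T)$ on every $P\in\mathcal P_p$. No tail assumption of any kind is needed; see Appendix D.

## 7. Consequences for Power Tails

### 7.1. Minimax Rates

Theorems 1 and 2 and Proposition 1 give the following.

**Corollary 1.** *Let $X=[0,1]^D$, $p>1$ and $\alpha>0$. The minimax regret over $\mathcal P_{p,\sigma_\alpha}$ is $\tilde\Theta(T^{1-1/\kappa})$, with $\kappa$ given by (3). The same holds under the moment bound $\mathbb E|R(x)|^\alpha\le1$.*

The structure also helps with finitely many arms at unit distance. For $p=\infty$, $\alpha<2$ and $T\ge|X|$, the minimax regret is
$$\tilde\Theta\big(|X|^{\alpha/(2+\alpha)}\,T^{2/(2+\alpha)}\big).$$
Without structure it is $\tilde\Theta(|X|^{1-1/\alpha}T^{1/\alpha})$ for $\alpha>1$ (Bubeck et al. 2013).

### 7.2. Adaptation to Unknown Tails

Tail-agnostic LQE attains the rate of Corollary 1 for every $\alpha\le p$. The next result determines when lighter tails can be accommodated too.

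**Theorem 3 (Adaptation Threshold).** *Let $X=[0,1]^D$ and $p>1$. There exist policies $(\pi_T)$, not depending on $\alpha$, whose worst-case regret over $\mathcal P_{p,\sigma_\alpha}$ is $T^{1-1/\kappa+o(1)}$ for every $\alpha>0$, if and only if*
$$p\ \ge\ \frac{D+2}{D+1}.$$
*In that case tail-agnostic LQE has this property.*

### 7.3. Adaptation to the Shape of the Maximum

For $\alpha\le p$, the problem behaves like a light-tailed one of dimension
$$D^\star=\max\{D,\ q(2/\alpha-1)\}.$$
This remains true on easier instances.

**Theorem 4 (Growth Conditions).** *Let $X=[0,1]^D$, $p>1$, $\alpha\le p$, $\beta\ge1$ and $0<a\le2^{-\beta}/12$. Consider the instances in $\mathcal P_{p,\sigma_\alpha}$ that have an optimal arm $x^\star$ with $\Delta(x)\ge a\,d(x,x^\star)^\beta$ for all $x$. Their minimax regret is*
$$\tilde\Theta\big(T^{1-1/\kappa_\beta}\big),\qquad \kappa_\beta=2+(1-1/\beta)D^\star .$$
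*Tail-agnostic LQE attains this rate without knowing $\alpha$, $\beta$ or $a$.*

In particular, a sharp peak ($\beta=1$) is learned with regret $\tilde O(\sqrt T)$, however small $\alpha$ is. Theorems 3 and 4 are proved in Appendices E and F.

## 8. Concluding Remarks

Closeness of reward distributions can improve the regret exponent beyond what closeness of means allows. The reason is that a bound in $W_p$, with $p>1$, limits how fast the contribution of a rare event can change from arm to arm. Rare events can then be learned at a few arms and shared with the rest.

We have not optimized the logarithmic factors, and our policy must know $p$ and $d$. For finitely many arms, we prove logarithmic regret but do not identify the optimal constant, as Van Parys and Golrezaei do for finite reward sets.

## References

Agrawal S, Juneja S, Koolen WM (2021) Regret minimization in heavy-tailed bandits. *COLT*.

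Anderson TW (1969) Confidence limits for the expected value of an arbitrary bounded random variable with a continuous distribution function. *Bull. Int. Statist. Inst.* 43.

Ashutosh K, Nair J, Kagrecha A, Jagannathan K (2021) Bandit algorithms: Letting go of logarithmic regret for statistical robustness. *AISTATS*.

Athey S, Bickel PJ, Chen A, Imbens GW, Pollmann M (2023) Semiparametric estimation of treatment effects in randomized experiments. *J. R. Stat. Soc. B* 85. arXiv:2109.02603.

Auer P, Ortner R (2010) UCB revisited. *Period. Math. Hungar.* 61.

Bubeck S, Cesa-Bianchi N, Lugosi G (2013) Bandits with heavy tail. *IEEE Trans. Inform. Theory* 59.

Bubeck S, Munos R, Stoltz G, Szepesvári C (2011) X-armed bandits. *JMLR* 12.

Do TN, Nguyen HD (2026) Visible tails: Characterizing adaptation to unknown moments in heavy-tailed bandits. arXiv:2611.12140.

Genalti G, Marsigli L, Gatti N, Metelli AM (2024) $(\epsilon,u)$-adaptive regret minimization in heavy-tailed bandits. *COLT*. arXiv:2310.02975.

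Genalti G, Metelli AM (2026) Parameter-free heavy-tailed bandits. arXiv:2607.29460.

Giles MB (2008) Multilevel Monte Carlo path simulation. *Oper. Res.* 56.

Hadiji H, Stoltz G (2023) Adaptation to the range in $K$-armed bandits. *JMLR* 24.

Han Q, Wellner JA (2019) Convergence rates of least squares regression estimators with heavy-tailed errors. *Ann. Statist.* 47.

Heinrich S (2001) Multilevel Monte Carlo methods. *Large-Scale Scientific Computing*, LNCS 2179.

Kleinberg R (2004) Nearly tight bounds for the continuum-armed bandit problem. *NeurIPS*.

Kleinberg R, Slivkins A, Upfal E (2019) Bandits and experts in metric spaces. *J. ACM* 66.

Kornilov N, Shamir O, Lobanov A, Dvinskikh D, Gasnikov A, Shibaev I, Gorbunov E, Horváth S (2023) Accelerated zeroth-order method for non-smooth stochastic convex optimization problem with infinite variance. *NeurIPS*.

Lu S, Wang G, Hu Y, Zhang L (2019) Optimal algorithms for Lipschitz bandits with heavy-tailed rewards. *ICML*.

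Lugosi G, Mendelson S (2021) Robust multivariate mean estimation: The optimality of trimmed mean. *Ann. Statist.* 49.

Magureanu S, Combes R, Proutiere A (2014) Lipschitz bandits: Regret lower bound and optimal algorithms. *COLT*.

Potfer M, Perchet V (2026) Instance-dependent stochastic Lipschitz bandit. arXiv:2605.29748.

Van Parys B, Golrezaei N (2020) Optimal learning for structured bandits. arXiv:2007.07302.

Zhong H, Huang J, Yang L, Wang L (2021) Breaking the moments condition barrier: No-regret algorithm for bandits with super heavy-tailed payoffs. *NeurIPS*.

## Appendix A. Proofs of the Lower Bounds

### A.1. A Family of Hard Instances

Fix $u\in(0,1]$ and $S>0$. For $\theta\in[0,\frac12]$, let $V_\theta$ have density $1+\theta(2v-1)$ on $[0,1]$. Its mean is $\frac12+\frac\theta6$, and its distribution function is $v-\theta v(1-v)$.

Two such distribution functions differ by at most $|\theta-\theta'|/4$, and all the densities are at least $\frac12$. Hence the quantile functions differ by at most $|\theta-\theta'|/2$.

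Let $M_\theta$ be the law of a reward that equals $SV_\theta$ with probability $u$ and zero otherwise. Its mean is $uS(\frac12+\frac\theta6)$. Using $\int_0^1(2v-1)^2dv=\frac13$, we obtain
$$W_p(M_\theta,M_{\theta'})\le\tfrac12u^{1/p}S\,|\theta-\theta'|,\qquad \chi^2(M_\theta\|M_{\theta'})\le\tfrac23u(\theta-\theta')^2.\tag{4}$$

**Lemma 3.** *Let $Z\subseteq X$ be $w$-separated with $|Z|\ge2$. Let $b:X\to[0,\infty)$ be $\frac12$-Lipschitz and vanish on $Z$. Suppose that*
$$0<g\le\tfrac1{12}\min\Big\{wu^{1/q},\ uS,\ S\sqrt{u|Z|/T}\Big\}.$$
*For $z\in Z$, let $P_z(x)$ be $M_{\theta_z(x)}$ shifted by $-b(x)$, where*
$$\theta_z(x)=\frac{6g}{uS}\Big(1-\frac{2d(x,z)}w\Big)^+ .$$
*Then $P_z\in\mathcal P_p$, and its gaps are $\Delta(x)=g\min\{1,2d(x,z)/w\}+b(x)$. Every policy has regret at least $Tg/5$ on some $P_z$.*

*Proof.* We have $\theta_z\le\frac12$ because $g\le uS/12$. By (4),
$$W_p(P_z(x),P_z(y))\le\Big(\frac{6g}{wu^{1/q}}+\frac12\Big)d(x,y)\le d(x,y).$$
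The formula for the gaps follows from the mean of $M_\theta$.

Let $P_0(x)$ be $M_0$ shifted by $-b(x)$. Let $n_z$ count the pulls in the open ball of radius $w/2$ around $z$. These balls are disjoint, so some $z$ has $\mathbb E_0n_z\le T/|Z|\le T/2$.

The instances $P_0$ and $P_z$ agree outside this ball. By the chain rule, the inequality $\mathrm{KL}\le\chi^2$ and (4), the Kullback–Leibler divergence between the laws of the two histories is at most
$$\frac{24g^2}{uS^2}\cdot\frac T{|Z|}\le\frac16 .$$
Pinsker's inequality gives $\mathbb E_zn_z\le T/2+T/\sqrt{12}\le4T/5$. Under $P_z$, each pull outside the ball costs at least $g$. ∎

### A.2. Proof of Theorem 1

Fix $w,u\in(0,1]$. Apply Lemma 3 with $S=\sigma(u)$, $|Z|=N(w)$, $b=0$ and the largest admissible $g$.

All rewards lie in $[0,\sigma(u)]$ and are nonzero with probability at most $u$. So $\Pr(|R(x)|>\sigma(v))$ is zero for $v<u$ and at most $v$ for $v\ge u$. Thus $P_z\in\mathcal P_{p,\sigma}$. If $\sigma=\sigma_\alpha$, then also $\mathbb E|R(x)|^\alpha\le uS^\alpha=1$.

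The bound $Tg/5$ is $1/60$ times the minimum in (2). Taking the supremum over $w$ and $u$ completes the proof. ∎

### A.3. Proof of Proposition 2

Use the instances of Section A.2 with $p=1$ and $\sigma=\sigma_\alpha$. Since $g\le w/12$, we have $|\theta_z(x)-\theta_z(y)|\le d(x,y)/(uS)$. Since $\alpha\le2$, we have $uS^2=u^{1-2/\alpha}\ge1$. By (4), $\chi^2(P_z(x)\|P_z(y))\le d(x,y)^2$.

These instances therefore belong to the stated class, and the bound $\Phi(T)/60$ applies. Proposition 1 with $p=1$ evaluates it. ∎

## Appendix B. Proof of Proposition 1

If $p=1$ and $\alpha\le1$, take $w=1$ and $u$ small in (2) to get $\Phi(T)=T$.

Otherwise let $m=\min\{q,\alpha'\}$, with $\alpha'=\infty$ for $\alpha\le1$. Then $m$ is finite. For $\delta\in(0,1]$, the minimum in (2) is at least $T\delta$ exactly when
$$w\ge\delta u^{-1/q},\qquad u^{1-1/\alpha}\ge\delta,\qquad u^{1-2/\alpha}N(w)\ge T\delta^2 .$$
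The first two conditions can be met with $w\le1$ exactly when $u\ge\delta^m$. As $N$ is nonincreasing, the best choice is then $w=\delta u^{-1/q}$.

On the cube, $w^{-D}\le N(w)\le2^Dw^{-D}$. Up to a factor between $1$ and $2^D$ on the right, the third condition becomes
$$T\le\delta^{-D-2}\,u^{-(2/\alpha-1-D/q)} .$$
The maximum of the right side over $u\in[\delta^m,1]$ is $\delta^{-\kappa}$, where
$$\kappa=D+2+m\,(2/\alpha-1-D/q)^+ .$$
This agrees with (3), because $\alpha'(2/\alpha-1)=\alpha'-2$. Hence $\delta=T^{-1/\kappa}$ is feasible, and every feasible $\delta$ is at most $2^{D/\kappa}T^{-1/\kappa}\le2T^{-1/\kappa}$.

In the finite case, $N(w)=|X|$ for all $w\le1$. The same computation applies with $D=0$ and with $T/|X|$ in place of $T$ in the third condition. ∎

## Appendix C. Proof of Lemma 2

Write $G=G_z$ and represent the rewards as $G(V_1),G(V_2),\dots$, with $V_i$ independent and uniform on $(0,1)$. Let $H_n$ be the empirical distribution function of $V_1,\dots,V_n$, and let $V_{(i)}$ denote their order statistics. Then $\hat G_n(v)=G(V_{(\lceil nv\rceil)})$. Write $\langle v\rangle=\min(v,1-v)$.

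**A confidence band.** Fix $n\le T$ with $h=h_n\le\epsilon/4$, that is, with $n\ge576L/\epsilon$. Then $nh\ge144L$, so $1/n\le h/2$.

At a grid point $v=i/n$ with $\langle v\rangle\le3\epsilon$, Bernstein's inequality gives
$$\Pr\big(|H_n(v)-v|\ge h/2\big)\le2\exp\Big(-\frac{nh^2/4}{2(3\epsilon+h/6)}\Big)\le2e^{-9L/7}\le2e^{-L}.$$
A union bound over $n$ and $i$ has total probability at most $4T^2e^{-L}=1/(4T^2)$. We work on the complementary event.

By monotonicity between neighboring grid points, $|H_n(v)-v|<h$ whenever $\langle v\rangle\le9\epsilon/4$. If $\epsilon/2\le\langle v\rangle\le2\epsilon$, this applies at $v\pm h$ and gives $H_n(v-h)<v<H_n(v+h)$. Therefore $v-h<V_{(\lceil nv\rceil)}\le v+h$, and
$$G(v-h)\le\hat G_n(v)\le G(v+h).\tag{5}$$

Apply (5) at $v=\epsilon/2$ and $v=1-\epsilon/2$, and then use (1):
$$G(1-\tfrac{3\epsilon}4)-G(\tfrac{3\epsilon}4)\ \le\ \hat s_n\ \le\ G(1-\tfrac\epsilon4)-G(\tfrac\epsilon4)\ \le\ 2\sigma(\epsilon/8).\tag{6}$$

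**Accuracy.** Up to endpoints, $U_k$ consists of the intervals $[\epsilon,2\epsilon]$ and $[1-2\epsilon,1-\epsilon]$. Let $[v_0,v_1]$ be either of them. By (5) and (6),
$$\int_{v_0}^{v_1}(\hat G_n-G)\ \le\ \int_{v_1}^{v_1+h}G-\int_{v_0}^{v_0+h}G\ \le\ h\big(G(v_1+h)-G(v_0)\big)\ \le\ h\hat s_n .$$
In the same way, the integral is at least $-h\big(G(v_1)-G(v_0-h)\big)\ge-h\hat s_n$. The total error is thus at most $2h_n\hat s_n$, which is at most $\delta$ when the call returns.

**Length.** By (6), both stopping conditions hold once $n\ge576L/\epsilon$ and $n\ge576L\epsilon\,\sigma(\epsilon/8)^2/\delta^2$. ∎

## Appendix D. Proof of Theorem 2

At most $T$ calls make a pull, and each uses fresh rewards. Apply Lemma 2 conditionally on the history before each call. With probability at least $1-1/(4T)$, all calls have both of its properties. The complementary event contributes at most $1/4$ to the regret, so we work on the good event.

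### D.1. Elimination Is Correct

Fix a completed phase $j$ and arms $x,y\in A_j$. For each $k\le\lfloor qj\rfloor$, we claim that
$$\Big|\hat\mu_{jk}(z_{jk}(x))-\hat\mu_{jk}(z_{jk}(y))-\big(\mu_k(x)-\mu_k(y)\big)\Big|\le4\delta_j .$$
By Lemma 1, $|\mu_k(x)-\mu_k(z_{jk}(x))|\le2^{-k/q}w_{jk}=\delta_j$, and likewise for $y$. There are three cases.

- If the layer is explored, each of the two estimates adds an error of at most $\delta_j$.
- Under (S1), $x$ and $y$ have the same representative, so $|\mu_k(x)-\mu_k(y)|\le2\delta_j$.
- Under (S2), inequality (1) gives $|\mu_k|\le2^{-k}\sigma(u_k)<\delta_j$ at every arm.

This proves the claim. By Lemma 1, the remaining layers contribute at most $2^{-\lfloor qj\rfloor/q}\le2\delta_j$. Hence
$$\big|\hat\mu_j(x)-\hat\mu_j(y)-(\mu(x)-\mu(y))\big|\le(4qj+2)\delta_j\le6qj\delta_j .$$
By induction, optimal arms are never eliminated, and every arm of $A_{j+1}$ has gap at most $12qj\delta_j$. Since all gaps are at most one, for every $j\geq 1$ that is reached we have
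$$A_j\subseteq X_{24qj\delta_j}.\tag{7}$$

### D.2. Regret of One Layer in One Phase

Consider a pair $(j,k)$ that is explored, possibly only in part. Write $\delta=\delta_j$, $w=w_{jk}\le1$ and $u=u_k$, so that $\epsilon=8u$ in Algorithm 1. The definition of $w$ and the failure of (S2) give
$$\delta=w(16u)^{1/q}\le16wu^{1/q},\qquad \delta\le16u\sigma(u).\tag{8}$$
The second inequality says that $1/\epsilon\le4\epsilon\sigma(u)^2/\delta^2$. By Lemma 2, each call therefore makes at most $c_1Lu\sigma(u)^2/\delta^2$ pulls. Here and below, the $c_i$ are universal constants.

By (7) and (8), $A_j\subseteq X_{\ell wu^{1/q}}$. Put $\nu=N(w,X_{\ell wu^{1/q}})-1$. Since (S1) fails, $2\le|Z_{jk}|\le\nu+1$, and so $|Z_{jk}|\le2\nu$. The total number $n_{jk}$ of pulls for this pair satisfies
$$n_{jk}\le\min\big\{T,\ 2c_1L\,\nu\,u\sigma(u)^2/\delta^2\big\}.$$
Using (8) for the first line and $n_{jk}\le\sqrt{Tn_{jk}}$ for the second,
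$$\begin{aligned}\delta n_{jk}&\le16\min\{Twu^{1/q},\,Tu\sigma(u)\},\\ \delta n_{jk}&\le\sqrt{2c_1L}\ \sigma(u)\sqrt{u\nu T}.\end{aligned}$$
Thus $\delta n_{jk}\le c_2\sqrt L\,\Phi_P(T)$. By (7), these pulls cost at most $24qJc_2\sqrt L\,\Phi_P(T)$.

### D.3. Conclusion

There are at most $qJ^2$ pairs $(j,k)$. The exploitation rounds cost at most $12qJ2^{-J}T\le6qJ$. Altogether,
$$\mathrm{Reg}(T,P)\le c_3\,q^2J^3\sqrt L\,\Phi_P(T)+6qJ+\tfrac14,$$
which proves the first claim.

Suppose that $\sigma(u)\ge u^{-1/p}$. For $k\le qj$,
$$2^{-k}\sigma(u_k)\ge2^{-k+k/p}=2^{-k/q}\ge\delta_j .$$
So (S2) never applies, and LQE run with $\sigma$ coincides with tail-agnostic LQE. ∎

**Proof of Remark 1.** With finitely many arms, every $P\in\mathcal P_p$ has some tail profile $\sigma$ with $\sigma(u)\ge u^{-1/p}$. By (7), there is a number $j_0$, depending only on $P$ and $p$, such that $A_j$ contains only optimal arms for $j>j_0$. The first $j_0$ phases contain at most $qj_0^2|X|$ calls. By Lemma 2, each has length at most a constant times $L$, with the constant independent of $T$. If $J<j_0$, then $T\le2^{j_0}$ and the claim is trivial. ∎

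## Appendix E. Proof of Theorem 3

The condition on $p$ is equivalent to $q\le D+2$. For finite $p$, formula (3) at $\alpha=p$ gives $\kappa=\max\{D+2,q\}$.

**Sufficiency.** Theorem 2 covers $\alpha\le p$. For $\alpha>p$, we have $\mathcal P_{p,\sigma_\alpha}\subseteq\mathcal P_{p,\sigma_p}$. On the larger class, tail-agnostic LQE has regret $\tilde O(T^{1-1/(D+2)})$. This is optimal on the smaller class too, because $\kappa\ge D+2$ always.

**Necessity.** We use the following trade-off.

**Lemma 4.** *Let $1<p<\infty$ and $1\le B_0\le B_1$. Suppose a policy has regret at most $B_0$ on the instances of $\mathcal P_p$ with rewards in $[0,1]$, and at most $B_1$ on $\mathcal P_{p,\sigma_p}$. Then*
$$B_1B_0^{p-1}\ge T/(2\cdot64^p).$$

*Proof.* Put $u=(64B_0)^{-p}$ and $g=u^{1/q}/8$. If $u<2/T$, then $B_0^p>T/(2\cdot64^p)$ and we are done. So assume $u\ge2/T$.

Choose an arm $z$ at distance one from some other arm. With $\xi\sim\mathrm{Bernoulli}(u)$, define two instances by
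$$R_0(x)=g\,d(x,z),\qquad R_1(x)=g\,d(x,z)+\tfrac14\,\xi\,u^{-1/p}\big(1-2d(x,z)\big)^+ .$$
Both are $(g+\frac12)$-Lipschitz in $W_p$, so they lie in $\mathcal P_p$. The first has rewards in $[0,1]$. The second has rewards in $[0,u^{-1/p}]$ that exceed one with probability at most $u$, so it lies in $\mathcal P_{p,\sigma_p}$.

Let $n$ count the pulls with $d(x,z)<\frac12$. In the first instance each such pull costs at least $g/2$, so $\mathbb E_0n\le2B_0/g$.

Run the policy on both instances with the same internal randomness. The two runs agree unless $\xi=1$ at one of these $n$ pulls of the first run. That event has probability at most $u\,\mathbb E_0n$. Hence
$$\Pr\nolimits_1(n>T/2)\le(2/T+u)\,\mathbb E_0n\le4uB_0/g=32B_0u^{1/p}=\tfrac12 .$$

In the second instance, $z$ has mean $2g$, while arms with $d(x,z)\ge\frac12$ have mean at most $g$. Thus $B_1\ge Tg/4=T(64B_0)^{1-p}/32$, which implies the claim. ∎

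Now let $q>D+2$. A policy that is rate-optimal at $\alpha=p$ allows $B_1=T^{1/p+o(1)}$. If it is also rate-optimal at $\alpha=2$, it allows $B_0=T^{(D+1)/(D+2)+o(1)}$. Since $(D+1)/(D+2)<1/p$, we get $B_1B_0^{p-1}=o(T)$, which contradicts Lemma 4. ∎

## Appendix F. Proof of Theorem 4

**Upper bound.** Since $\alpha\le p$, Theorem 2 applies to tail-agnostic LQE. It remains to bound $\Phi_P(T)$.

Fix $w,u$ and put $\delta=wu^{1/q}\le w$. The set $X_{\ell\delta}$ lies in a cube of side $\rho=2(\ell\delta/a)^{1/\beta}$. If $w>\rho$, the third term in the definition of $\Phi_P$ vanishes. Otherwise,
$$u\sigma_\alpha(u)^2N(w,X_{\ell\delta})\le\Big(\frac w\delta\Big)^{q(2/\alpha-1)}\Big(\frac{2\rho}w\Big)^D\le2^D\Big(\frac\rho\delta\Big)^{D^\star}=\tilde O\big(\delta^{2-\kappa_\beta}\big).$$
If $\delta\le T^{-1/\kappa_\beta}$, the first term $T\delta$ is at most $T^{1-1/\kappa_\beta}$. If $\delta>T^{-1/\kappa_\beta}$, the display shows that the third term is $\tilde O(T^{1-1/\kappa_\beta})$.

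**Lower bound.** Put $\delta=T^{-1/\kappa_\beta}$ and $\rho=\delta^{1/\beta}\ge\delta$. Choose
$$(w,u)=\begin{cases}(\delta,\ 1)&\text{if }D^\star=D,\\ (\rho,\ (\delta/\rho)^q)&\text{otherwise.}\end{cases}$$
Let $Z$ be the grid of spacing $w$ in $[0,\rho]^D$, so that $|Z|\ge\max\{2,(\rho/w)^D\}$. Take $S=u^{-1/\alpha}$ and $b(x)=\frac12\operatorname{dist}(x,[0,\rho]^D)$. In both cases,
$$wu^{1/q}=\delta,\qquad uS\ge u^{1/q}\ge\delta,\qquad uS^2|Z|\ge(\rho/\delta)^{D^\star}=T\delta^2 .$$
Lemma 3 therefore applies with $g=\delta/12$, and gives regret at least $T\delta/60$ on some $P_z$.

It remains to check that $P_z$ belongs to the class. Its rewards lie in $[-\frac12,S]$, and they lie in $[-\frac12,0]$ with probability at least $1-u$. So they obey the profile $\sigma_\alpha$.

Finally, write $r=d(x,z)\le1$. If $r\le2\rho$, then $w\le\rho$ gives
$$\Delta(x)\ge g\,\frac r{2\rho}\ge g\Big(\frac r{2\rho}\Big)^\beta=\frac{2^{-\beta}}{12}\,r^\beta .$$
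If $r>2\rho$, then $\Delta(x)\ge b(x)\ge(r-\rho)/2\ge r^\beta/4$. The growth condition thus holds with $x^\star=z$. ∎
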